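\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\sep}{\operatorname{sep}}
\allowdisplaybreaks

\begin{document}

\title{Catalytic reversibility and non-additive entanglement cost\\ under PPT-preserving channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entanglement cost of a bipartite state can exceed its distillable entanglement even when every channel that preserves the set of states with positive partial transpose (PPT) is free. In this paper, we prove that a catalyst closes this gap. Let $\rho$ and $\omega$ be finite-dimensional bipartite states, with $\omega$ not PPT. Consider converting $\rho$ to $\omega$ with vanishing error by PPT-preserving channels, assisted by a catalyst whose reduced state is returned exactly. The optimal rate is the ratio of the regularized PPT relative entropies of entanglement of the two states. It is approached with catalysts that have linearly many qubits and vanishing correlations with the output. The channels are exactly PPT-preserving, but they need not be completely so. The proof rests on evaluating the max-logarithmic negativity on Hermitian operators that are not states. The same method shows that the ordinary, vanishing-error entanglement cost is maximally non-additive under completely PPT-preserving, PPT-preserving, and non-entangling channels: for every $N$ and $\varepsilon>0$, there are $N$ states of positive cost whose tensor product costs at most $1+\varepsilon$ times as much as any one of them.
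\end{abstract}

\maketitle

\section{Introduction}

A long-standing aim of entanglement theory is to find a setting in which one quantity decides all asymptotic conversions, as entropy does in thermodynamics. Pure states provide such a setting under local operations and classical communication (LOCC) \cite{BBPS96}, but mixed states do not \cite{VC01}.

It is then natural to enlarge the set of free operations. Audenaert, Plenio, and Eisert \cite{APE03} raised the question of reversibility for channels that completely preserve the positivity of the partial transpose (C-PPT-P channels) \cite{R01}, and Wang and Duan answered it in the negative \cite{WD17}. Lami and Regula \cite{LR23} went on to prove irreversibility for all non-entangling (NE) channels, and also for all channels that merely take PPT states to PPT states (PPT-P channels). Reversibility is known to return if the operations may create a small amount of entanglement \cite{BP10a,HY25,L25,RL24}, if they need not be physical \cite{WCZZ23}, or if they may change the state of an entanglement battery \cite{GKNS24}.

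A more conservative option is to keep the channels exactly free and to lend the parties a catalyst, which they must return in its original state. The results in this direction have been negative. Irreversibility survives catalysis under LOCC \cite{LRS24} and under C-PPT-P channels \cite{APS26}. Under both classes, a catalyst does not even lower the vanishing-error entanglement cost \cite{PG26}.

\textit{In this paper, we prove that a catalyst makes entanglement manipulation under PPT-P channels asymptotically reversible, for all finite-dimensional bipartite states that are not PPT.} The quantity governing the conversions is the regularized PPT relative entropy of entanglement $E_{R}^{\infty}$. Our results, all of which concern vanishing error, are as follows:

\begin{enumerate}
\item For $\omega$ not PPT, the optimal catalytic rate from $\rho$ to $\omega$ under PPT-P channels is $E_{R}^{\infty}(\rho)/E_{R}^{\infty}(\omega)$ (Theorem~\ref{thm:rev}). The reduced state of the catalyst is returned exactly. The converse covers catalysts of any finite size, with any correlations.

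\item Under C-PPT-P or PPT-P channels, for every dimension bound and accuracy, there is one state $\overline{\tau}$ such that the additional cost of preparing any $\rho$ within that bound alongside $\overline{\tau}$ is $E_{R}^{\infty}(\rho)$, to the given accuracy (Theorem~\ref{thm:marginal}).

\item Under C-PPT-P, PPT-P, or NE channels, $N$ suitably chosen states can be prepared for almost the price of one (Theorem~\ref{thm:nonadd}). In particular, reading a shared classical flag can raise the average entanglement cost by an arbitrarily large factor.
\end{enumerate}

Our starting point is the work of Wang and Wilde on the $\alpha$-logarithmic negativity \cite{WW19}. They joined the logarithmic negativity $E_{N}(\rho)\equiv\log_{2}\Vert T_{B}(\rho)\Vert_{1}$ \cite{VW02}, where $T_{B}$ is the partial transpose, to the $\kappa$-entanglement \cite{WW20}. They did so by means of a divergence whose first argument is only Hermitian, and they proposed studying such quantities further. The largest member of their family extends to a norm $\Vert\cdot\Vert_{\kappa}$ on Hermitian operators. We construct states $\tau=X+S$ that are highly entangled, although $\Vert X\Vert_{\kappa}\leq1$ and $S\geq0$ has a tiny trace. The cheap operator $X$ is not positive, and so the entanglement spent on $\tau$ pays for a rare correction that restores positivity. Now let $\rho$ be another state, with $\rho\leq\lambda\sigma$ for a PPT state $\sigma$. The operator
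\begin{equation}
\rho\otimes X+\lambda\sigma\otimes S=\rho\otimes\tau+(\lambda\sigma-\rho)\otimes S \label{eq:idea}
\end{equation}
is positive and close to $\rho\otimes\tau$. On the left side, the expensive factors $\rho$ and $S$ occur in different terms, so that their norms are added instead of multiplied.

Several of our tools come from earlier work. The states are built by the twisting used for private states \cite{HHHO05a}, with shields adapted from \cite{HPHH08} and from the flower states of \cite{HHHO05b}. The channels are measure-and-prepare channels of the kind used in \cite{APE03,BP10a,BD11}. The converse in Theorem~\ref{thm:rev} combines the main identity of \cite{APS26} with a variant of Piani's inequality \cite{P09}, which was applied to catalysts in \cite{LRS24}. One lower bound uses complex interpolation, a method that also appears in \cite{B13,WW19} and, for PPT distillation, in \cite{L26}.

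For comparison with the third result, the zero-error C-PPT-P cost is additive \cite{LMR25}, and so is $E_{R}^{\infty}$ \cite{APS26}. Ref.~\cite{LLRWZ26} reports a recent claim that the LOCC cost is not additive. That claim concerns a different quantity, and we prove nothing about the LOCC cost here.

Section~\ref{sec:def} contains the definitions and the two asymptotic results that we quote. Section~\ref{sec:norms} develops the norms, and Section~\ref{sec:states} constructs the states. Reversibility is proved in Section~\ref{sec:rev}, and the results on entanglement cost in Section~\ref{sec:cost}. Section~\ref{sec:gen} gives two generalizations, and Section~\ref{sec:concl} ends with open questions.

\section{Entanglement cost and catalytic conversion rate}
\label{sec:def}

All systems are finite dimensional and all logarithms are binary. The map $T_{B}$ transposes all of Bob's systems, and $\Phi^{d}$ is the maximally entangled state of Schmidt rank $d$. We abbreviate $-G\leq H\leq G$ as $\pm H\leq G$. An operator is separable if it is a sum of tensor products of positive semi-definite operators of Alice and Bob.

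A channel $\mathcal{N}$ is C-PPT-P if $T_{B}\circ\mathcal{N}\circ T_{B}$ is completely positive. It is PPT-P if it takes PPT states to PPT states, and NE if it takes separable states to separable states. Each class contains LOCC and is closed under composition.

\begin{definition}[Entanglement cost]
For any of the three classes, $E_{C}(\rho)$ is the infimum of all $R\geq0$ for which there are channels $\mathcal{N}_{n}$ in the class such that $\Vert\mathcal{N}_{n}(\Phi^{\lfloor2^{nR}\rfloor})-\rho^{\otimes n}\Vert_{1}\rightarrow0$.
\end{definition}

By composing with partial traces, one sees that $E_{C}(\rho\otimes\omega)\geq E_{C}(\rho)$ and $E_{C}(\rho^{\otimes m})=mE_{C}(\rho)$.

\begin{definition}[Catalytic conversion rate]
\label{def:cat}
A rate $x\geq0$ is achievable from $\rho$ to $\omega$ if, for all large $n$, there are a state $\gamma_{n}$ of a bipartite system $C$ and a PPT-P channel $\mathcal{N}_{n}$ such that the state $\eta_{n}\equiv\mathcal{N}_{n}(\rho^{\otimes n}\otimes\gamma_{n})$ of the output $O$ and the catalyst $C$ satisfies
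\begin{equation}
\Tr_{O}[\eta_{n}]=\gamma_{n},\qquad\lim_{n\rightarrow\infty}\left\Vert \Tr_{C}[\eta_{n}]-\omega^{\otimes\lfloor xn\rfloor}\right\Vert _{1}=0.
\end{equation}
The supremum of the achievable rates is denoted by $R_{\operatorname{cat}}(\rho\rightarrow\omega)$.
\end{definition}

With $D(\rho\Vert\sigma)\equiv\Tr[\rho(\log\rho-\log\sigma)]$, set
\begin{equation}
E_{R}(\rho)\equiv\min_{\sigma\text{ a PPT state}}D(\rho\Vert\sigma),\qquad E_{R}^{\infty}(\rho)\equiv\lim_{n\rightarrow\infty}\frac{1}{n}E_{R}(\rho^{\otimes n}).
\end{equation}
The function $E_{R}$ is subadditive on tensor products and does not increase under PPT-P channels. Moreover, $E_{R}^{\infty}(\rho)>0$ precisely when $\rho$ is not PPT \cite{P09}.

Following \cite{WJZ25,LMR25}, let $\PPT_{p}$ be the set of all $\sigma_{0}\geq0$ for which there are Hermitian $\sigma_{1},\ldots,\sigma_{p}$ with
\begin{equation}
\pm T_{B}(\sigma_{i-1})\leq\sigma_{i}\quad(1\leq i\leq p),\qquad\Tr[\sigma_{p}]\leq1. \label{eq:PPTp}
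\end{equation}
These sets are compact, decrease with $p$, and contain the PPT states. Their elements have trace at most one. We denote their intersection by $\PPT_{\infty}$.

We quote two results. The first is the asymptotic equipartition property of the max-relative entropy of entanglement \cite{D09,BP10b}.

\begin{fact}
\label{fact:aep}
If $r>E_{R}^{\infty}(\rho)$, then there are states $\xi_{n}$ and PPT states $\sigma_{n}$ such that $\Vert\xi_{n}-\rho^{\otimes n}\Vert_{1}\rightarrow0$ and $\xi_{n}\leq2^{nr}\sigma_{n}$ for all large $n$.
\end{fact}

\begin{fact}
\label{fact:stein}
If $r<E_{R}^{\infty}(\rho)$, then there are operators $0\leq M_{n}\leq I$ such that $\Tr[M_{n}\rho^{\otimes n}]\rightarrow1$ and, for all large $n$, $\Tr[M_{n}\sigma]\leq2^{-nr}$ for every $\sigma\in\PPT_{\infty}$.
\end{fact}

For PPT states $\sigma$, Fact~\ref{fact:stein} is the generalized quantum Stein's lemma \cite{HY25,L25}. The stated version combines the Stein's lemma of \cite{FFF24}, recalled in \cite[Eq.~(S9)]{APS26}, with \cite[Theorem~2]{APS26}, which identifies the regularized relative entropy to $\PPT_{\infty}$ with $E_{R}^{\infty}$. We need the larger set only for the converse in Theorem~\ref{thm:rev}.

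\section{Properties of the norms $\Vert H\Vert_{\kappa}$ and $\Vert H\Vert_{\sep}$}
\label{sec:norms}

For a bipartite Hermitian operator $H$, define
\begin{align}
\Vert H\Vert_{\kappa} & \equiv\min\{\Tr[G]:G\geq0,\ \pm T_{B}(H)\leq T_{B}(G)\},\label{eq:kappa}\\
\Vert H\Vert_{\sep} & \equiv\min\{\Tr[G]:G+H\text{ and }G-H\text{ are separable}\}. \label{eq:sep}
\end{align}
Both are norms, and any $G$ feasible for \eqref{eq:sep} is feasible for \eqref{eq:kappa}. For a state $\rho$, $\log\Vert\rho\Vert_{\kappa}$ is the $\kappa$-entanglement, called max-logarithmic negativity in \cite{WW19}. The second norm is a form of the robustness of \cite{VT99}.

For a state, $\Vert\rho\Vert_{\kappa}$ lies between one and the total dimension (take $G=I$). It equals one for PPT states, and $\Vert\Phi^{d}\Vert_{\kappa}\leq d$ (take $G=I/d$). Separable states have $\Vert\rho\Vert_{\sep}=1$.

\begin{lemma}
\label{lem:tensor}
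If $\pm H_{1}\leq G_{1}$ and $\pm H_{2}\leq G_{2}$, then $\pm H_{1}\otimes H_{2}\leq G_{1}\otimes G_{2}$. Both norms satisfy $\Vert H_{1}\otimes H_{2}\Vert\leq\Vert H_{1}\Vert\Vert H_{2}\Vert$. If $H=\sum_{x}P_{A}^{x}\otimes Q_{B}^{x}$ is Hermitian, with arbitrary operators $P^{x}$ and $Q^{x}$, then $\Vert H\Vert_{\sep}\leq2\sum_{x}\Vert P^{x}\Vert_{1}\Vert Q^{x}\Vert_{1}$.
\end{lemma}

\begin{proof}
The first two claims follow from
\begin{equation}
2(G_{1}\otimes G_{2}\pm H_{1}\otimes H_{2})=(G_{1}+H_{1})\otimes(G_{2}\pm H_{2})+(G_{1}-H_{1})\otimes(G_{2}\mp H_{2}).
\end{equation}
The same identity shows that $|P|\otimes|Q|\pm P\otimes Q$ is separable for Hermitian $P$ and $Q$. The last claim follows because the Hermitian part of a general $P\otimes Q$ is $\operatorname{Re}P\otimes\operatorname{Re}Q-\operatorname{Im}P\otimes\operatorname{Im}Q$.
\end{proof}

The next lemma is standard \cite{APE03,BD11,WW20}.

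\begin{lemma}
\label{lem:dilution}
Let $\zeta$ be a state. If $d\geq\Vert\zeta\Vert_{\kappa}+1$, then a C-PPT-P channel takes $\Phi^{d}$ to $\zeta$. If $d\geq\Vert\zeta\Vert_{\sep}+1$, then this channel can also be chosen NE. Conversely, if a channel from any of the three classes takes $\Phi^{d}$ to $\zeta$, then $\Vert T_{B}(\zeta)\Vert_{1}\leq2d$, and $\zeta\leq d\sigma$ for some PPT state $\sigma$.
\end{lemma}

\begin{proof}
Let $G$ be optimal for the norm in question, let $\pi\equiv G/\Tr[G]$, and set $\mathcal{N}(Y)\equiv\Tr[\Phi^{d}Y]\zeta+\Tr[(I-\Phi^{d})Y]\pi$. With $\Pi_{\pm}$ the symmetric and antisymmetric projections,
\begin{equation}
(T_{B}\circ\mathcal{N}\circ T_{B})(Y)=\frac{1}{d}\sum_{\pm}\Tr[\Pi_{\pm}Y]\,T_{B}((d\mp1)\pi\pm\zeta),
\end{equation}
which is completely positive. A separable input has $p\equiv\Tr[\Phi^{d}Y]\leq1/d$. In the second case, its output $p(G+\zeta)+(1-p-p\Tr[G])\pi$ is therefore separable. For the converse, write $\Phi^{d}=d\sigma_{+}-(d-1)\sigma_{-}$ with separable states $\sigma_{\pm}$ \cite{VT99}. Their images are PPT states.
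\end{proof}

\begin{lemma}
\label{lem:measure}
Let $\{M^{j}\}_{j}\cup\{M^{\ast}\}$ be a measurement, and let $\beta_{j}>0$ satisfy $\Tr[M^{j}\sigma]\leq\beta_{j}$ for all PPT states $\sigma$. Let $\{\zeta^{j}\}_{j}$ be states with $\sum_{j}\beta_{j}\Vert\zeta^{j}\Vert_{\kappa}\leq1/2$. Then there is a state $\pi$ for which the following channel is PPT-P:
\begin{equation}
Y\mapsto\sum_{j}\Tr[M^{j}Y]\zeta^{j}+\Tr[M^{\ast}Y]\pi.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_{j}$ be optimal for $\Vert\zeta^{j}\Vert_{\kappa}$, and set $G\equiv\sum_{j}\beta_{j}G_{j}$ and $\pi\equiv G/\Tr[G]$. Then $T_{B}(\pi)\geq2T_{B}(G)\geq0$. On a PPT input, outcome $j$ has probability $p_{j}\leq\beta_{j}$, and outcome $\ast$ has probability at least $1-\sum_{j}\beta_{j}\geq1/2$. The partial transpose of the output is thus at least $\sum_{j}(p_{j}T_{B}(\zeta^{j})+\beta_{j}T_{B}(G_{j}))\geq0$.
\end{proof}

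We say that $W\geq0$ has a \textit{chain of length} $p$ if there are $W_{0},\ldots,W_{p}\geq0$ with
\begin{equation}
W\leq W_{0},\qquad\pm T_{B}(W_{i-1})\leq W_{i}\quad(1\leq i\leq p),\qquad W_{p}=I.
\end{equation}
By Lemma~\ref{lem:tensor}, every tensor power of $W$ then has a chain of the same length. If $\Vert T_{B}(W)\Vert_{\infty}\leq1$, then $W$ has a chain of length one.

\begin{lemma}
\label{lem:chain}
Let $O$ and $C$ be bipartite systems, let $W_{O}$ have a chain of length $p$, and let $\sigma_{OC}$ be a PPT state. Then $\Tr_{O}[W_{O}\sigma_{OC}]\leq(p+1)\sigma_{C}^{\prime}$ for some PPT state $\sigma_{C}^{\prime}$.
\end{lemma}

\begin{proof}
Let $T_{B}^{i}$ be the $i$-fold composition of $T_{B}$, and set $Z_{i}\equiv\Tr_{O}[W_{i}T_{B}^{i}(\sigma)]\geq0$. Since $T_{B}(Z_{i-1})=\Tr_{O}[T_{B}(W_{i-1})T_{B}^{i}(\sigma)]$, we have $\pm T_{B}(Z_{i-1})\leq Z_{i}$. The operator $Z_{p}$ is a PPT state, and so $\Tr[Z_{i}]\leq1$ for all $i$. For $Z\equiv\sum_{i=0}^{p}T_{B}^{i}(Z_{i})$, we find that
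\begin{align}
Z-Z_{0} & =(T_{B}(Z_{1})+Z_{2})+(T_{B}(Z_{3})+Z_{4})+\cdots\geq0,\\
T_{B}(Z) & =(T_{B}(Z_{0})+Z_{1})+(T_{B}(Z_{2})+Z_{3})+\cdots\geq0,
\end{align}
where an unpaired last term is $T_{B}(Z_{p})\geq0$. As $\Tr_{O}[W\sigma]\leq Z_{0}$ and $\Tr[Z]\leq p+1$, we can take $\sigma^{\prime}\equiv Z/\Tr[Z]$.
\end{proof}

The last two lemmas turn \eqref{eq:idea} into a statement about many copies.

\begin{lemma}
\label{lem:repair}
Let $\xi$, $\sigma$, and $\tau$ be states with $\xi\leq\lambda\sigma$, and let $X^{\prime}$ and $S^{\prime}$ be Hermitian with $\pm(\tau-X^{\prime})\leq S^{\prime}$. Then
\begin{equation}
\Xi\equiv\xi\otimes X^{\prime}+\lambda\sigma\otimes S^{\prime}
\end{equation}
satisfies $\Xi\geq0$ and $\Tr[\Xi]\geq1$. The state $\zeta\equiv\Xi/\Tr[\Xi]$ satisfies $\Vert\zeta-\xi\otimes\tau\Vert_{1}\leq4\lambda\Tr[S^{\prime}]$.
\end{lemma}

\begin{proof}
The hypotheses imply that $S^{\prime}\geq0$ and $\lambda\geq1$. Hence
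\begin{equation}
\Xi-\xi\otimes\tau=\xi\otimes(S^{\prime}+X^{\prime}-\tau)+(\lambda\sigma-\xi)\otimes S^{\prime}\geq0.
\end{equation}
The trace $e$ of this operator is at most $(\lambda+1)\Tr[S^{\prime}]$, and $\Vert\zeta-\xi\otimes\tau\Vert_{1}\leq2e$.
\end{proof}

Let $[X,S]_{n,j}$ denote the sum of the $\binom{n}{j}$ tensor products with $j$ factors $S$ and $n-j$ factors $X$. It is zero if $j>n$. The following is an operator form of the Bonferroni inequalities.

\begin{lemma}
\label{lem:truncate}
Suppose that $S\geq0$, $\pm X\leq G$, and $\pm(X+S)\leq G$. Then for all $k\geq1$,
\begin{equation}
\pm\Big((X+S)^{\otimes n}-\sum_{j<k}[X,S]_{n,j}\Big)\leq[G,S]_{n,k}.
\end{equation}
\end{lemma}

\begin{proof}
The difference is the sum of all products with at least $k$ factors $S$. Group them according to the set $J$ of positions of the first $k$ such factors. Each group sums to a single product, with $S$ on $J$, with $X$ at the other positions before $\max J$, and with $X+S$ after $\max J$. Apply Lemma~\ref{lem:tensor} to this product and sum over $J$.
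\end{proof}

\section{Construction of the catalyst}
\label{sec:states}

We first embed a matrix algebra in a bipartite system in such a way that each matrix entry has a prescribed price.

\begin{lemma}
\label{lem:embed}
Fix positive integers $q$ and $w$ and a graph on $q^{2}$ vertices. Set $c_{ii}\equiv1$. For $i\neq j$, set $c_{ij}\equiv w/q^{2}$ if $i$ and $j$ are adjacent, and $c_{ij}\equiv1/q^{2}$ otherwise. Write $\Vert H\Vert_{c}\equiv\sum_{i,j}c_{ij}|H_{ij}|$. Then there are an integer $g$ and an isometry $V$ from $\mathbb{C}^{q^{2}}\otimes\mathbb{C}^{g}$ to a bipartite system such that the maps
\begin{equation}
\mathcal{V}(H)\equiv V(H\otimes I)V^{\dag},\qquad\mathcal{E}(H)\equiv\mathcal{V}(H)/g
\end{equation}
have the following properties. The operator $\mathcal{E}(I)$ is separable. For every matrix $H$,
\begin{equation}
\Vert T_{B}(\mathcal{V}(H))\Vert_{\infty}=\max_{i,j}|H_{ij}|/c_{ij}. \label{eq:embed-dual}
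\end{equation}
For every Hermitian $H$,
\begin{equation}
\Vert\mathcal{E}(H)\Vert_{\kappa}\leq\Vert H\Vert_{c},\qquad\Vert\mathcal{E}(H)\Vert_{\sep}\leq2q^{2}\Vert H\Vert_{c}. \label{eq:embed-norms}
\end{equation}
\end{lemma}

\begin{proof}
We take $V\equiv\sum_{i}|i,i\rangle\langle i|\otimes V_{i}$, where each $V_{i}$ is a tensor product of isometries acting on separate registers. In each ket, the first entry belongs to Alice and the second to Bob. Say that an operator $\Theta$ has \textit{weight} $c$ if $c|T_{B}(\Theta)|$ is a nonzero separable projection. Weights multiply under tensor products. We use two kinds of registers.

\textit{Vertex registers.} For each vertex, take $\mathbb{C}^{q^{2}}\otimes\mathbb{C}^{q^{2}}$, shared between the parties. With $u$ the Fourier matrix of size $q^{2}$, the operator $U\equiv q\sum_{x,y}u_{xy}|x,y\rangle\langle y,x|$ is unitary. Let $V_{i}$ act as $U$ on the register of vertex $i$ and as $I$ on the other vertex registers. Since $T_{B}(U)=q\sum_{x,y}u_{xy}|x,x\rangle\langle y,y|$, both $U$ and $U^{\dag}$ have weight $1/q$. The identity has weight one.

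\textit{Edge registers.} For each edge, take the input space $\mathbb{C}^{w^{2}}$. With $v$ the Fourier matrix of size $w^{2}$, define the isometries
\begin{equation}
J_{0}\equiv\sum_{x}|x,0\rangle\langle x|,\qquad J_{1}\equiv\sum_{x}|x,x\rangle\langle x|,\qquad J_{2}\equiv J_{1}v.
\end{equation}
Let $V_{i}$ act as $J_{1}$ for one endpoint $i$ of the edge, as $J_{2}$ for the other, and as $J_{0}$ for all remaining vertices. Each $J_{s}J_{s}^{\dag}$ is a projection that is diagonal in the product basis, and so it has weight one. With $|v_{x}\rangle\equiv v^{\dag}|x\rangle$, we have
\begin{gather}
T_{B}(J_{1}J_{0}^{\dag})=\sum_{x}|x,0\rangle\langle x,x|,\qquad T_{B}(J_{2}J_{0}^{\dag})=\sum_{x}|x,0\rangle\langle v_{x},x|,\\
T_{B}(J_{2}J_{1}^{\dag})=\sum_{x,y}v_{xy}|x,y\rangle\langle y,x|.
\end{gather}
In each sum, both the kets and the bras are orthonormal product vectors. Thus $J_{1}J_{0}^{\dag}$ and $J_{2}J_{0}^{\dag}$ have weight one, $J_{2}J_{1}^{\dag}$ has weight $w$, and the same holds for their adjoints.

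It follows that $\Theta_{ij}\equiv V_{i}V_{j}^{\dag}$ has weight $c_{ij}$. Each $\Theta_{ii}$ is separable, and so $\mathcal{E}(I)$ is separable. The partial transpose preserves the Hilbert--Schmidt norm and $\Tr[\Theta_{ij}^{\dag}\Theta_{ij}]=g$, which gives $\Vert T_{B}(\Theta_{ij})\Vert_{1}=gc_{ij}$. Now
\begin{equation}
T_{B}(\mathcal{V}(H))=\sum_{i,j}H_{ij}|i,j\rangle\langle j,i|\otimes T_{B}(\Theta_{ij}),
\end{equation}
so that
\begin{equation}
|T_{B}(\mathcal{V}(H))|=\sum_{i,j}|H_{ij}|\,|j,i\rangle\langle j,i|\otimes|T_{B}(\Theta_{ij})|.
\end{equation}
This proves \eqref{eq:embed-dual}. The last operator is separable and has trace $g\Vert H\Vert_{c}$. Taking $G=T_{B}(|T_{B}(\mathcal{E}(H))|)$ in \eqref{eq:kappa} proves the first bound in \eqref{eq:embed-norms}.

Finally, the formulas above express each single-register factor of weight $c$ as a sum of product operators whose trace norms add up to $\max\{1,c\}$ times the input dimension of the register. So $\Theta_{ij}$ has such an expression with total at most $gq^{2}c_{ij}$. Lemma~\ref{lem:tensor} gives the second bound.
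\end{proof}

We apply the lemma to a graph on an affine plane.

\begin{proposition}
\label{prop:states}
Let $\Lambda=2^{L}\geq4$ and $a\geq2$ be powers of two, and let $K$ be a positive integer. Set $q\equiv a\Lambda$ and $b\equiv8\Lambda q^{2}$. There are a bipartite state $\tau$, with support projection $\Pi$, and Hermitian operators $X$, $S$, $\Sigma$, and $\Omega$ with the following properties:
\begin{enumerate}
\item[(a)] $\tau=X+S$, where $S\geq0$, $\Tr[S]=1/a$, and $\Pi S\Pi=S$.
\item[(b)] $\Vert X\Vert_{\kappa}\leq1$ and $\Vert S\Vert_{\kappa}\leq2K\Lambda$.
\item[(c)] There is an operator $W(z)$, affine in $z\in\mathbb{C}$, such that $W(1)\geq\Lambda\Pi$, $\Vert W(z)\Vert_{\infty}\leq2$ for $|z|=1/q$, and $\Vert T_{B}(W(z))\Vert_{\infty}\leq1$ for $|z|=K$.
\item[(d)] $\pm X\leq\tau+S\leq\Sigma\leq\Omega$, where $\Tr[\Sigma]\leq3\Lambda$ and $\Omega$ is separable with $\Tr[\Omega]\leq b$.
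\item[(e)] $\Vert X\Vert_{\sep}\leq b$, $\Vert\Sigma\Vert_{\sep}\leq b$, and $\Vert S\Vert_{\sep}\leq bK$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $a$ of the $q+1$ lines through the origin of $\mathbb{F}_{q}^{2}$. Call distinct points $i$ and $j$ adjacent if $i-j$ lies on a chosen line. This graph has degree $a(q-1)$; let $\Delta$ be its adjacency matrix. Apply Lemma~\ref{lem:embed} with $w=q\Lambda K$, so that $c_{ij}=K/a$ on edges.

For a chosen line $\ell$, let $Q_{\ell}$ be the projection with entries $1/q$ where $i-j\in\ell$, and zero elsewhere. Let $Q_{0}$ be the rank-one projection with all entries $1/q^{2}$. Two non-parallel lines meet in one point, and so $Q_{\ell}Q_{\ell^{\prime}}=Q_{0}$ for $\ell\neq\ell^{\prime}$. Hence $P\equiv\sum_{\ell}(Q_{\ell}-Q_{0})$ is a projection orthogonal to $Q_{0}$, and
\begin{equation}
F\equiv I+\Delta/a=\Lambda\sum_{\ell}Q_{\ell}=\Lambda P+qQ_{0}. \label{eq:F}
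\end{equation}
Define
\begin{gather}
\tau\equiv\mathcal{E}(F)/q^{2},\qquad S\equiv\mathcal{E}(Q_{0})/a,\qquad X\equiv\tau-S,\\
\Sigma\equiv3\Lambda\,\mathcal{E}(I)/q^{2}-2X,\qquad\Omega\equiv3\Lambda\,\mathcal{E}(I),\qquad W(z)\equiv\mathcal{V}(I+z\Delta/a).
\end{gather}
Since $\mathcal{E}$ is a channel and $\Pi=\mathcal{V}(P+Q_{0})$, (a) holds.

The matrix $F/q^{2}-Q_{0}/a$, whose image is $X$, vanishes on the edges. Its diagonal entries are positive and add up to $1-1/a$. Its remaining entries, of which there are fewer than $q^{4}$, have modulus $1/(aq^{2})$ and $c_{ij}=1/q^{2}$. Therefore $\Vert F/q^{2}-Q_{0}/a\Vert_{c}\leq1$. Also, $\Vert F/q^{2}\Vert_{c}=1+(q-1)K/a$, and so $\Vert Q_{0}/a\Vert_{c}\leq2+K\Lambda\leq2K\Lambda$. The matrix whose image is $\Sigma$ has $c$-norm at most $3\Lambda+2\leq4\Lambda$. Now (b) and (e) follow from \eqref{eq:embed-norms}.

Property (c) follows from \eqref{eq:F}, from $\Vert\Delta/a\Vert_{\infty}=q-1$, and from \eqref{eq:embed-dual}.

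For (d), we have $\pm X=\pm(\tau-S)\leq\tau+S$. Furthermore,
\begin{equation}
\Sigma-\tau-S=\mathcal{E}\!\left(\frac{3\Lambda}{q^{2}}(I-P)+\frac{\Lambda-3}{q}Q_{0}\right)\geq0.
\end{equation}
Thus $\Sigma$ is the image of a positive semi-definite matrix of trace $3\Lambda-2(1-1/a)\leq3\Lambda$, which implies that $\Sigma\leq\Omega$.
\end{proof}

The catalyst comes from the case $K=1$.

\begin{proposition}
\label{prop:catalyst}
Let $L\geq2$ be an integer. Let $\tau_{L}$ be the state of Proposition~\ref{prop:states} with $\Lambda=2^{L}$, $a=(8\Lambda)^{L}$, and $K=1$. Let $\omega$ be a bipartite state of total dimension at most $2^{L}$, and let $r>E_{R}^{\infty}(\omega)$. Then there are states $\zeta_{n}$, supported in $I\otimes\Pi^{\otimes n}$, such that $\Vert\zeta_{n}-\omega^{\otimes n}\otimes\tau_{L}^{\otimes n}\Vert_{1}\rightarrow0$ and, for all large $n$,
\begin{equation}
\Vert\zeta_{n}\Vert_{\kappa}\leq2^{n(r+L+3)}.
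\end{equation}
\end{proposition}

\begin{proof}
Since $E_{R}^{\infty}(\omega)\leq L$, we may assume that $r\leq L+1$. Take $\xi_{n}\leq2^{nr}\sigma_{n}$ from Fact~\ref{fact:aep}, applied to $\omega$. With $k\equiv\lceil n/L\rceil$, set
\begin{equation}
X_{n}\equiv\sum_{j<k}[X,S]_{n,j},\qquad S_{n}\equiv[\tau_{L}+S,S]_{n,k}.
\end{equation}
Both operators are supported in $\Pi^{\otimes n}$, and Lemma~\ref{lem:truncate} gives $\pm(\tau_{L}^{\otimes n}-X_{n})\leq S_{n}$. Using Proposition~\ref{prop:states}(a,b), the identity $\tau_{L}+S=X+2S$, and the binomial theorem, we find that
\begin{align}
\Tr[S_{n}] & =\binom{n}{k}a^{-k}(1+1/a)^{n-k}\leq3^{n}a^{-k}\leq\left(\frac{3}{8\Lambda}\right)^{n},\\
\Vert X_{n}\Vert_{\kappa} & \leq\sum_{j<k}\binom{n}{j}(2\Lambda)^{j}\leq3^{n}\Lambda^{k-1}\leq6^{n},\\
\Vert S_{n}\Vert_{\kappa} & \leq\binom{n}{k}(2\Lambda)^{k}(1+4\Lambda)^{n-k}\leq(7\Lambda)^{n}.
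\end{align}
Let $\zeta_{n}$ be the normalization of $\xi_{n}\otimes X_{n}+2^{nr}\sigma_{n}\otimes S_{n}$. By Lemma~\ref{lem:repair}, it is a state within $4(3/4)^{n}$ of $\xi_{n}\otimes\tau_{L}^{\otimes n}$ in trace norm. Since $\Vert\xi_{n}\Vert_{\kappa}\leq\Lambda^{n}$ and $\Vert\sigma_{n}\Vert_{\kappa}=1$, we conclude that $\Vert\zeta_{n}\Vert_{\kappa}\leq(6\Lambda)^{n}+2^{nr}(7\Lambda)^{n}$. This is at most $2^{n(r+L+3)}$ for large $n$.
\end{proof}

\section{Reversibility under PPT-preserving channels}
\label{sec:rev}

\begin{theorem}[Catalytic reversibility]
\label{thm:rev}
Let $\rho$ and $\omega$ be finite-dimensional bipartite states, with $\omega$ not PPT. Then the catalytic rate of Definition~\ref{def:cat} is
\begin{equation}
R_{\operatorname{cat}}(\rho\rightarrow\omega)=\frac{E_{R}^{\infty}(\rho)}{E_{R}^{\infty}(\omega)}.
\end{equation}
Every smaller rate $x\geq0$ is achieved with catalysts $\gamma_{n}$ on $O(n)$ qubits and with $\Vert\eta_{n}-\omega^{\otimes\lfloor xn\rfloor}\otimes\gamma_{n}\Vert_{1}\rightarrow0$. In particular, $R_{\operatorname{cat}}(\rho\rightarrow\omega)R_{\operatorname{cat}}(\omega\rightarrow\rho)=1$ if neither state is PPT.
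\end{theorem}

We prove the two inequalities in turn.

\subsection{Achievability}

\begin{proof}[Proof of achievability]
Fix $x<E_{R}^{\infty}(\rho)/E_{R}^{\infty}(\omega)$. Choose positive integers $m$ and $m^{\prime}$ with $m^{\prime}/m>x$ and $mE_{R}^{\infty}(\rho)>m^{\prime}E_{R}^{\infty}(\omega)+5$. Surplus copies can be discarded, and so it suffices to convert $\rho^{\otimes m}$ to $\omega^{\otimes m^{\prime}}$ at rate one. We rename these blocks $\rho$ and $\omega$, and we fix $r$ with
\begin{equation}
E_{R}^{\infty}(\omega)<r,\qquad r+5<E_{R}^{\infty}(\rho).
\end{equation}
By Fact~\ref{fact:stein}, there are tests $M_{n}$ with $\varepsilon_{n}\equiv1-\Tr[M_{n}\rho^{\otimes n}]\rightarrow0$ and $\Tr[M_{n}\sigma]\leq2^{-n(r+5)}$ for all PPT states $\sigma$ and large $n$. Fix $L\geq2$ such that $2^{L}$ is at least the dimension of $\omega$, and take $\zeta_{n}$ from Proposition~\ref{prop:catalyst}.

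\textit{The catalyst system.} The catalyst carries a counter, in the spirit of \cite{DFLY05}, which allows it to recover when the test fails. Each party's share of $C$ is a direct sum of $L$ sectors. For $1\leq j<L$, the $j$th pair of sectors holds $\Phi^{2^{nj}}$. The $L$th pair holds $n$ copies of the system of $\tau_{L}$. Define states of $OC$ and mutually orthogonal projections on $C$ by
\begin{align}
\zeta^{j} & \equiv|0,0\rangle\langle0,0|_{O}\otimes\Phi^{2^{nj}}, & P_{j} & \equiv\Phi^{2^{nj}}\qquad(1\leq j<L),\\
\zeta^{L} & \equiv\zeta_{n}, & P_{L} & \equiv\Pi^{\otimes n},
\end{align}
and let $P_{0}\equiv I-\sum_{j\geq1}P_{j}$. For $1\leq j\leq L$, the marginal $\zeta_{C}^{j}$ is supported in $P_{j}$, and
\begin{equation}
\Vert\zeta^{j}\Vert_{\kappa}\leq2^{n(j+r+3)}. \label{eq:ladder-norm}
\end{equation}

For $0\leq j\leq L$, we have $P_{j}\leq2^{-nj}W^{j}$, where $W^{j}\geq0$ and $\Vert T_{B}(W^{j})\Vert_{\infty}\leq1$. Indeed, take $W^{0}=I$, take $W^{j}=2^{nj}P_{j}$ for $1\leq j<L$, and take $W^{L}=W(1)^{\otimes n}$ from Proposition~\ref{prop:states}(c). We apply Lemma~\ref{lem:chain} with $p=1$ to $W^{j}$, tracing out the catalyst. For every PPT state $\sigma$ of the input and the catalyst, this gives
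\begin{equation}
\Tr[(M_{n}\otimes P_{j})\sigma]\leq\beta_{j}\equiv2\cdot2^{-n(j+r+5)}. \label{eq:ladder-test}
\end{equation}

\textit{The channel.} Write $j^{+}\equiv\min\{j+1,L\}$. By \eqref{eq:ladder-norm} and \eqref{eq:ladder-test},
\begin{equation}
\sum_{j=0}^{L}\beta_{j}\Vert\zeta^{j^{+}}\Vert_{\kappa}\leq2(L+1)2^{-n}\leq\frac{1}{2}
\end{equation}
for large $n$. Lemma~\ref{lem:measure} then provides a state $\pi$ of $OC$ for which the following channel is PPT-P:
\begin{equation}
\mathcal{N}_{n}(Y)\equiv\sum_{j=0}^{L}\Tr[(M_{n}\otimes P_{j})Y]\,\zeta^{j^{+}}+\Tr[((I-M_{n})\otimes I)Y]\,\pi.
\end{equation}

\textit{The catalyst state.} For every state $\gamma$ of $C$,
\begin{equation}
\Tr_{O}[\mathcal{N}_{n}(\rho^{\otimes n}\otimes\gamma)]=(1-\varepsilon_{n})\,\mathcal{U}(\gamma)+\varepsilon_{n}\pi_{C},\qquad\mathcal{U}(\gamma)\equiv\sum_{j=0}^{L}\Tr[P_{j}\gamma]\,\zeta_{C}^{j^{+}}. \label{eq:update}
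\end{equation}
The channel $\mathcal{U}$ takes $\zeta_{C}^{j}$ to $\zeta_{C}^{j^{+}}$, and so $\mathcal{U}^{L}$ takes every state to $\zeta_{C}^{L}$. It follows that the state
\begin{equation}
\gamma_{n}\equiv(1-\varepsilon_{n})^{L}\zeta_{C}^{L}+\varepsilon_{n}\sum_{i=0}^{L-1}(1-\varepsilon_{n})^{i}\,\mathcal{U}^{i}(\pi_{C})
\end{equation}
is a fixed point of \eqref{eq:update}. That is, the catalyst is returned exactly.

Moreover, $\gamma_{n}\geq(1-\varepsilon_{n})^{L}\zeta_{C}^{L}$ implies that $\eta_{n}\geq(1-\varepsilon_{n})^{L+1}\zeta_{n}$. As $L$ is fixed, $\Vert\eta_{n}-\zeta_{n}\Vert_{1}\rightarrow0$, and hence $\Vert\eta_{n}-\omega^{\otimes n}\otimes\tau_{L}^{\otimes n}\Vert_{1}\rightarrow0$. A partial trace gives $\Vert\gamma_{n}-\tau_{L}^{\otimes n}\Vert_{1}\rightarrow0$, so that $\Vert\eta_{n}-\omega^{\otimes n}\otimes\gamma_{n}\Vert_{1}\rightarrow0$. The system $C$ has $O(n)$ qubits.
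\end{proof}

\subsection{Converse}

PPT-P channels are not closed under tensor products, and so we cannot argue through a regularized monotone of the joint system. We use instead the following inequality for $E_{R}$, whose error term does not depend on the catalyst.

\begin{lemma}
\label{lem:super}
Let $W_{O}>0$ have a chain of length $p$. Then every state $\eta_{OC}$ satisfies
\begin{equation}
E_{R}(\eta_{OC})\geq\Tr[\eta_{O}\log W]+E_{R}(\eta_{C})-\log(p+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_{OC}$ be an optimal PPT state, and let $W=\sum_{y}w_{y}|y\rangle\langle y|$ be a spectral decomposition. Set $\eta^{y}\equiv\langle y|\eta|y\rangle$ and $\sigma^{y}\equiv\langle y|\sigma|y\rangle$, which are operators on $C$. Two applications of data processing give
\begin{align}
D(\eta\Vert\sigma)\geq\sum_{y}D(\eta^{y}\Vert\sigma^{y}) & =\Tr[\eta_{O}\log W]+\sum_{y}D(\eta^{y}\Vert w_{y}\sigma^{y})\\
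& \geq\Tr[\eta_{O}\log W]+D(\eta_{C}\Vert\Tr_{O}[W\sigma]).
\end{align}
The claim follows from Lemma~\ref{lem:chain} and the operator monotonicity of the logarithm.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:rev}]
Fix $0<r<E_{R}^{\infty}(\omega)$ and $\delta>0$. For every large $m$, Fact~\ref{fact:stein} gives a test $M$ with $\Tr[M\omega^{\otimes m}]\geq1-\delta$ and $\Tr[M\sigma]\leq2^{-mr}$ on $\PPT_{\infty}$. By compactness, there is a finite $p$ such that $\Tr[M\sigma]\leq2\cdot2^{-mr}$ on $\PPT_{p}$. Set
\begin{equation}
W\equiv(I+2^{mr}M)/4.
\end{equation}
Then $\Tr[W\sigma]\leq1$ on $\PPT_{p}$. Concavity of the logarithm gives $\log W\geq mrM-2I$, and so
\begin{equation}
\Tr[\omega^{\otimes m}\log W]\geq mr(1-\delta)-2. \label{eq:witness}
\end{equation}

We next check that $W$ has a chain of length $p$. The maximization of $\Tr[W\sigma_{0}]$ over $\PPT_{p}$ is a semi-definite program. It is strictly feasible, as one sees by taking the $\sigma_{i}$ to be small, increasing multiples of $I$. Its dual optimum is therefore attained. This yields multipliers $Y_{i}^{\pm}\geq0$ for the constraints in \eqref{eq:PPTp}, and a number $\lambda\leq1$, such that
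\begin{equation}
W\leq T_{B}(Y_{1}^{+}-Y_{1}^{-}),\qquad Y_{i}^{+}+Y_{i}^{-}=T_{B}(Y_{i+1}^{+}-Y_{i+1}^{-})\quad(1\leq i<p),\qquad Y_{p}^{+}+Y_{p}^{-}=\lambda I.
\end{equation}
The chain is $W_{0}\equiv T_{B}(Y_{1}^{+}-Y_{1}^{-})$, $W_{i}\equiv Y_{i}^{+}+Y_{i}^{-}$ for $1\leq i<p$, and $W_{p}\equiv I$.

Now consider a protocol of rate $x$. Keep $l\equiv\lfloor xn/m\rfloor$ blocks of $m$ output copies, discard the remaining ones, and apply Lemma~\ref{lem:super} to $W^{\otimes l}$. Since $\Vert\log W^{\otimes l}\Vert_{\infty}=O(n)$, replacing the output marginal by $\omega^{\otimes ml}$ changes the bound by $o(n)$. Using \eqref{eq:witness}, we find that
\begin{equation}
E_{R}(\rho^{\otimes n})+E_{R}(\gamma_{n})\geq E_{R}(\rho^{\otimes n}\otimes\gamma_{n})\geq E_{R}(\eta_{n})\geq E_{R}(\gamma_{n})+l\,(mr(1-\delta)-2)-o(n).
\end{equation}
The finite term $E_{R}(\gamma_{n})$ cancels, and we obtain $E_{R}^{\infty}(\rho)\geq x(r(1-\delta)-2/m)$. Letting $m\rightarrow\infty$, $\delta\rightarrow0$, and $r\rightarrow E_{R}^{\infty}(\omega)$ completes the proof.
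\end{proof}

\begin{remark}
The two-qutrit state $\omega_{3}\equiv\frac{1}{6}\sum_{i,j}(|ii\rangle\langle ii|-|ii\rangle\langle jj|)$ has PPT-P cost $1$, while its distillable entanglement is $E_{R}^{\infty}(\omega_{3})=\log(3/2)$ \cite{LR23}. By Theorem~\ref{thm:rev}, a catalyst lowers its cost to $\log(3/2)$. This does not conflict with the results of \cite{PG26} for LOCC and C-PPT-P channels, which are obtained by reusing a catalyst many times. A PPT-P channel tensored with an identity channel need not be PPT-P, and so successive runs of our protocol need not combine into one free channel.
\end{remark}

\section{Properties of the entanglement cost}
\label{sec:cost}

No catalyst is allowed in this section. For states $\rho_{1},\ldots,\rho_{N}$ embedded in a common bipartite system, we call $\overline{\rho}\equiv\frac{1}{N}\sum_{i}|i,i\rangle\langle i,i|\otimes\rho_{i}$ their flagged mixture. For each of the three classes,
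\begin{equation}
E_{C}(\overline{\rho})=\frac{1}{N}E_{C}(\rho_{1}\otimes\cdots\otimes\rho_{N}). \label{eq:flags}
\end{equation}
Indeed, with probability tending to one, each flag occurs $n/N+o(n)$ times among $n$ copies of $\overline{\rho}$. By reading the flags, or by generating them and discarding unused systems, the parties convert in either direction by LOCC with vanishing error.

\subsection{Marginal cost}

\begin{theorem}[Marginal cost]
\label{thm:marginal}
Let $E_{C}$ be the cost under C-PPT-P or PPT-P channels. For every $d_{0}$ and $\varepsilon>0$, there is a finite-dimensional state $\overline{\tau}$ such that every bipartite state $\rho$ of total dimension at most $d_{0}$ satisfies
\begin{equation}
\left\vert E_{C}(\rho\otimes\overline{\tau})-E_{C}(\overline{\tau})-E_{R}^{\infty}(\rho)\right\vert \leq\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
Choose integers $m\geq3/\varepsilon$ and $L\geq2$ with $2^{L}\geq d_{0}^{m}$. We claim that every $\omega$ of dimension at most $2^{L}$ satisfies
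\begin{equation}
E_{R}^{\infty}(\omega)+L\leq E_{C}(\omega\otimes\tau_{L})\leq E_{R}^{\infty}(\omega)+L+3. \label{eq:sandwich}
\end{equation}
The upper bound follows from Proposition~\ref{prop:catalyst} and Lemma~\ref{lem:dilution}. For the lower bound, let $r<E_{R}^{\infty}(\omega)$ and take $M_{n}$ from Fact~\ref{fact:stein}. As in \eqref{eq:ladder-test}, a PPT state passes the test $M_{n}\otimes\Pi^{\otimes n}$ with probability at most $2\cdot2^{-n(r+L)}$. By Lemma~\ref{lem:dilution}, a state prepared from $\Phi^{d}$ passes with probability at most $2d\cdot2^{-n(r+L)}$. The target passes with probability tending to one, and so the cost is at least $r+L$.

Let $\overline{\tau}$ be the flagged mixture of $\tau_{L}$ and $m-1$ product states. By \eqref{eq:flags}, $E_{C}(\rho\otimes\overline{\tau})=\frac{1}{m}E_{C}(\rho^{\otimes m}\otimes\tau_{L})$ and $E_{C}(\overline{\tau})=\frac{1}{m}E_{C}(\tau_{L})$. Apply \eqref{eq:sandwich} to $\omega=\rho^{\otimes m}$ and to the trivial state, and subtract.
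\end{proof}

Thus every state with $E_{C}(\rho)>E_{R}^{\infty}(\rho)$, such as $\omega_{3}$, takes part in a violation of additivity.

\subsection{No additivity}

To obtain the largest possible violation, we let $K$ grow. The first lemma shows that the cost of $\tau$ grows with $K$. It uses the positivity of the approximating states in an essential way.

\begin{lemma}
\label{lem:circles}
Let $\tau$ be as in Proposition~\ref{prop:states}, and let $\xi_{n}$ be states with $\Vert\xi_{n}-\tau^{\otimes n}\Vert_{1}\rightarrow0$. Then
\begin{equation}
\liminf_{n\rightarrow\infty}\frac{1}{n}E_{N}(\xi_{n})\geq L+(L-1)\frac{\log K}{\log q}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the polynomial $f(z)\equiv\Tr[\xi_{n}W(z)^{\otimes n}]$. Since $\xi_{n}\geq0$, Proposition~\ref{prop:states}(c) gives $f(1)\geq\Lambda^{n}\Tr[\xi_{n}\Pi^{\otimes n}]=\Lambda^{n}(1-o(1))$. It also gives $|f(z)|\leq2^{n}$ for $|z|=1/q$, and $|f(z)|\leq\Vert T_{B}(\xi_{n})\Vert_{1}$ for $|z|=K$. By Hadamard's three-circle theorem,
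\begin{equation}
nL-o(1)\leq(1-s)n+sE_{N}(\xi_{n}),\qquad s\equiv\frac{\log q}{\log(qK)}.
\end{equation}
Rearranging proves the claim.
\end{proof}

For $R,r\geq0$, call $\rho$ \textit{$(R,r)$-approximable} if there are states $\xi_{n}$ and separable states $\sigma_{n}$ such that $\Vert\xi_{n}-\rho^{\otimes n}\Vert_{1}\rightarrow0$ and, for all large $n$, $\Vert\xi_{n}\Vert_{\sep}\leq2^{nR}$ and $\xi_{n}\leq2^{nr}\sigma_{n}$.

\begin{lemma}
\label{lem:absorb}
Let $\tau$ be as in Proposition~\ref{prop:states}, and let $\rho$ be $(R,r)$-approximable, with $r+3\leq\log a$. Then $\rho\otimes\tau$ is $(R^{\prime},r^{\prime})$-approximable, where
\begin{equation}
R^{\prime}\equiv\max\left\{ R,\ r+\frac{L}{\log a}\log K\right\} +\frac{r+3}{\log a}\log K+\log(8b),\qquad r^{\prime}\equiv r+\log(8b).
\end{equation}
\end{lemma}

\begin{proof}
Set $k\equiv\lceil n(r+3)/\log a\rceil\leq n$ and $l\equiv\lceil nL/\log a\rceil$. We apply Lemma~\ref{lem:truncate} twice. First, with the operators $X$, $2S$, and $\Sigma$, it gives
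\begin{equation}
(\tau+S)^{\otimes(n-k)}\leq Z\equiv\sum_{j<l}[X,2S]_{n-k,j}+[\Sigma,2S]_{n-k,l}.
\end{equation}
Since $a^{l}\geq\Lambda^{n}$,
\begin{equation}
\Tr[Z]\leq(1+1/a)^{n-k}+a^{-l}(3\Lambda+2)^{n-k}\leq2\cdot4^{n-k}.
\end{equation}
Let $S_{n}$ be the sum, over all sets of $k$ positions, of the operator with $S$ at these positions and $Z$ on the others. Then $S_{n}\geq[\tau+S,S]_{n,k}$. A second application of Lemma~\ref{lem:truncate} gives $\pm(\tau^{\otimes n}-X_{n})\leq S_{n}$, where $X_{n}\equiv\sum_{j<k}[X,S]_{n,j}$. Furthermore,
\begin{equation}
2^{nr}\Tr[S_{n}]\leq2^{nr}\binom{n}{k}a^{-k}\cdot2\cdot4^{n-k}\leq2(5/8)^{n}.
\end{equation}
By Lemma~\ref{lem:repair}, the normalization $\zeta_{n}$ of $\xi_{n}\otimes X_{n}+2^{nr}\sigma_{n}\otimes S_{n}$ is a state whose trace distance from $\rho^{\otimes n}\otimes\tau^{\otimes n}$ tends to zero.

Each of $X_{n}$ and $S_{n}$ is a combination of tensor products of $X$, $S$, and $\Sigma$, with positive coefficients adding up to at most $4^{n}$. A product contains at most $k$ factors $S$ in the case of $X_{n}$, and at most $k+l$ in the case of $S_{n}$. By Proposition~\ref{prop:states}(d), all three operators lie between $-\Omega$ and $\Omega$. Proposition~\ref{prop:states}(e) and Lemma~\ref{lem:tensor} now give
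\begin{equation}
\Vert\zeta_{n}\Vert_{\sep}\leq(4b)^{n}K^{k}\left(2^{nR}+2^{nr}K^{l}\right),\qquad\zeta_{n}\leq2\cdot4^{n}\,2^{nr}\sigma_{n}\otimes\Omega^{\otimes n}.
\end{equation}
For large $n$, the first bound is at most $2^{nR^{\prime}}$. The second is a separable operator of trace at most $2^{nr^{\prime}}$.
\end{proof}

\begin{theorem}[Maximal non-additivity]
\label{thm:nonadd}
For every $N$ and $\varepsilon>0$, there are a number $E>0$ and finite-dimensional bipartite states $\tau_{1},\ldots,\tau_{N}$ such that, under each of the classes C-PPT-P, PPT-P, and NE,
\begin{equation}
E\leq E_{C}(\tau_{i})\leq E_{C}(\tau_{1}\otimes\cdots\otimes\tau_{N})\leq(1+\varepsilon)E\qquad\text{for all }i. \label{eq:nonadd}
\end{equation}
\end{theorem}

\begin{proof}
Fix an integer $t\geq2$, and set $r_{0}\equiv0$. Given $r_{i-1}$, choose an integer $L_{i}\geq t(r_{i-1}+3)$ and put $a_{i}\equiv2^{tL_{i}}$. These determine $q_{i}=2^{(t+1)L_{i}}$ and $b_{i}$. Then set $r_{i}\equiv r_{i-1}+\log(8b_{i})$. None of these numbers depends on $K$. Let $\tau_{i}$ be the state of Proposition~\ref{prop:states} with parameters $L_{i}$ and $a_{i}$, and with the same $K$ for all $i$.

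By Lemmas~\ref{lem:dilution} and~\ref{lem:circles}, and because $L_{i}\geq t$,
\begin{equation}
E_{C}(\tau_{i})\geq\frac{L_{i}-1}{(t+1)L_{i}}\log K\geq E\equiv\frac{t-1}{t(t+1)}\log K.
\end{equation}
The trivial state is $(0,0)$-approximable. By Lemma~\ref{lem:absorb} and induction, $\tau_{1}\otimes\cdots\otimes\tau_{i}$ is $(R_{i},r_{i})$-approximable, where $R_{0}=0$ and
\begin{equation}
R_{i}\leq\max\{R_{i-1},\,t^{-1}\log K\}+t^{-2}\log K+O(1).
\end{equation}
Here $O(1)$ denotes a term independent of $K$. Lemma~\ref{lem:dilution} then implies that
\begin{equation}
E_{C}(\tau_{1}\otimes\cdots\otimes\tau_{N})\leq(t^{-1}+Nt^{-2})\log K+O(1).
\end{equation}
As $K\rightarrow\infty$, the ratio of the right side to $E$ tends to $(1+N/t)(t+1)/(t-1)$. It remains to take first $t$ and then $K$ large.
\end{proof}

As a consequence, no lower bound $f\leq E_{C}$ that is superadditive on tensor products approximates $E_{C}$ within a constant factor on all states. Indeed, \eqref{eq:nonadd} forces $f(\tau_{i})\leq(1+\varepsilon)E_{C}(\tau_{i})/N$ for some $i$.

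\subsection{No monotonicity under selective operations}

The $\alpha$-logarithmic negativities do not increase on average under C-PPT-P instruments \cite[Theorem~1]{WW19}. The vanishing-error cost behaves differently.

\begin{corollary}
Under each of the three classes, a local measurement can increase the average of $E_{C}$ by an arbitrarily large factor.
\end{corollary}

\begin{proof}
By \eqref{eq:flags} and \eqref{eq:nonadd}, the flagged mixture of $\tau_{1},\ldots,\tau_{N}$ costs at most $(1+\varepsilon)E/N$. After Alice reads her flag, the remaining state costs at least $E$, whatever the outcome.
\end{proof}

\section{Generalizations}
\label{sec:gen}

\subsection{Arbitrary patterns of non-additivity}

As a function of $m=(m_{1},\ldots,m_{N})$, the C-PPT-P cost of $\bigotimes_{i}\rho_{i}^{\otimes m_{i}}$ is homogeneous, subadditive, and non-decreasing. Up to scale and approximation, there are no other constraints.

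\begin{corollary}
Let $f:[0,\infty)^{N}\rightarrow[0,\infty)$ be positively homogeneous, subadditive, non-decreasing in each variable, and positive away from the origin. For every $\varepsilon>0$, there are states $\rho_{1},\ldots,\rho_{N}$ and a number $E>0$ such that, under each of the three classes and for all non-negative integers $m_{i}$,
\begin{equation}
Ef(m)\leq E_{C}(\rho_{1}^{\otimes m_{1}}\otimes\cdots\otimes\rho_{N}^{\otimes m_{N}})\leq(1+\varepsilon)Ef(m).
\end{equation}
\end{corollary}

\begin{proof}
Extend $f$ to $\mathbb{R}^{N}$ by replacing negative coordinates with zero. The extension is sublinear and non-decreasing, and so it is the support function of a compact subset of $[0,\infty)^{N}$. Also, $f(m)\geq c\max_{i}m_{i}$ for some $c>0$. Hence, within a factor arbitrarily close to one, $f$ is proportional to $\max_{j}\sum_{i}w_{ji}m_{i}$ for a finite matrix $w$ of non-negative integers. Take one state $\tau_{j}$ from Theorem~\ref{thm:nonadd} for each row, with accuracy $\varepsilon^{\prime}$ and scale $E^{\prime}$. By discarding copies, \eqref{eq:nonadd} implies that
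\begin{equation}
E^{\prime}\max_{j}k_{j}\leq E_{C}\Big(\bigotimes_{j}\tau_{j}^{\otimes k_{j}}\Big)\leq(1+\varepsilon^{\prime})E^{\prime}\max_{j}k_{j}
\end{equation}
for all non-negative integers $k_{j}$. The claim follows with $\rho_{i}\equiv\bigotimes_{j}\tau_{j}^{\otimes w_{ji}}$ and $\varepsilon^{\prime}$ small.
\end{proof}

\subsection{Smoothed $\alpha$-logarithmic negativities}

For $\alpha\in[1,\infty]$, let $E_{N}^{\alpha}$ be the $\alpha$-logarithmic negativity. Its smoothed regularization at $\rho$ is the infimum of $\limsup_{n}\frac{1}{n}E_{N}^{\alpha}(\xi_{n})$ over all sequences of states with $\Vert\xi_{n}-\rho^{\otimes n}\Vert_{1}\rightarrow0$. By \cite[Propositions~1 and~3]{WW19}, $E_{N}(\xi)\leq E_{N}^{\alpha}(\xi)\leq\log\Vert\xi\Vert_{\kappa}$. The lower bound in Theorem~\ref{thm:nonadd} was proved for $E_{N}$, and the upper bound for a norm that dominates $\Vert\cdot\Vert_{\kappa}$. Therefore \eqref{eq:nonadd} holds, with the same states, for the smoothed regularization of every member of the family.

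\section{Conclusion}
\label{sec:concl}

We have shown that finite-dimensional bipartite states that are not PPT can be interconverted reversibly by PPT-preserving channels, provided that a catalyst may be borrowed and returned with its reduced state unchanged. The rates are set by the regularized PPT relative entropy of entanglement. The mechanism is a failure of additivity of the entanglement cost, which we proved to be maximal for C-PPT-P, PPT-P, and NE channels. Both results come from states that are close to a Hermitian operator of small norm, while every asymptotic approximation by states is expensive.

The scope of the reversibility theorem should be kept in mind. Its analogue is false for LOCC \cite{LRS24} and for C-PPT-P channels \cite{APS26}. Our proof also does not carry over to NE channels, because the bound $\Vert X\Vert_{\kappa}\leq1$ has no counterpart for $\Vert X\Vert_{\sep}$.

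Several questions remain. Our states are explicit but have very large dimension, and it would be useful to find the smallest systems on which the cost is not additive. We also do not know the least possible marginal cost $\inf_{\tau}[E_{C}(\rho\otimes\tau)-E_{C}(\tau)]$ of a general state under C-PPT-P channels. Theorem~\ref{thm:marginal} shows that it is at most $E_{R}^{\infty}(\rho)$. Finally, the identity in \eqref{eq:idea} uses little beyond positivity and a submultiplicative norm, and so it may have consequences in other resource theories that are defined by a negativity.

\end{document}
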